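\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[authoryear,round]{natbib}

\def\X{\mathcal{X}}
\def\R{\mathbb{R}}
\def\Ln{L_{\mathrm{N}}}
\def\bD{\pmb{\Delta}}
\def\margin{\mathrm{margin}}
\def\conv{\mathrm{conv}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}

\begin{document}

\title{Minimum Spectral Connectivity and Maximum Margins: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the univariate projections of a finite dataset which minimise the second eigenvalue of the graph Laplacian. Hofmeyr, Pavlidis and Eckley showed that, when the scaling parameter vanishes, these projections approach the normal of a maximum margin hyperplane. We give a short, self-contained proof of this theorem. By passing to a limit of the eigenvectors first, we reduce it to a comparison of one edge with one cut. The same argument serves for the standard and the normalised Laplacian, and covers all the kernels and the outlier resistant metric of the original result. It needs neither uniform lower bounds on eigenvalues nor a stability theorem for maximum margin hyperplanes. We also show by example that the constraint on the hyperplanes has to be imposed direction by direction, as it is in the original proof, and not through the full dimensional set named in the original statement.
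\end{abstract}
\noindent
{\bf keywords:} Spectral clustering, projection pursuit, maximum margin, compactness

\section{Introduction}

What it means for two groups of data to be well separated is a basic question in clustering. Spectral methods answer it through a similarity graph, in which few heavy edges should run between the groups~\citep{Hagen1992,Shi2000,Luxburg2007}. Maximum margin clustering answers it geometrically, by asking for a separating hyperplane which lies far from every datum~\citep{Xu2004}.

Several kernel based criteria are known to select a maximum margin separator once the kernel is made narrow. \citet{Tong2000} show this for Bayes optimal hyperplanes, and \citet{Pavlidis2016} for minimum density hyperplanes. \citet[Theorem~2]{HPE2019} obtain the corresponding result for the univariate projection which minimises the second eigenvalue of the graph Laplacian. More recently \citet{Hofmeyr2020} derived bounds on Laplacian eigenvectors which show that spectral clustering of a fixed multivariate dataset recovers the partition with the largest separation.

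Our subject is the theorem of \citet{HPE2019}. Their proof, the only one of which we are aware, rests on four lemmas and an imported result. Two of the lemmas, one for each Laplacian, bound the second eigenvalue from below. They rely on a case analysis of the transformed distances and on pigeonhole estimates for the eigenvector. Two more compare a given projection with all projections of smaller margin at once. A stability property of the maximum margin hyperplane, taken from \citet{Pavlidis2016}, then turns convergence of margins into convergence of projections.

In this paper we take limits before making any estimate. Along a subsequence the optimal projections and their eigenvectors converge. The limiting eigenvector is not constant, so it differs at two neighbouring points. A single chain of inequalities shows that the gap between these two points is as wide as any gap in any direction. Since only two fixed directions are ever compared, no uniformity over projections or stability property is required. The metric enters only through its limit, and the normalisation only through bounded vertex weights.

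The ingredients are not new. Bounding an eigenvalue by a cut goes back at least to \citet{Hagen1992} and \citet{Shi2000}. Both \citet{HPE2019} and \citet{Hofmeyr2020} combine this bound with the device of retaining one term of the Laplacian quadratic form. Testing a limit of minimisers against a fixed competitor is the usual argument of $\Gamma$-convergence~\citep{Braides2002}. Our contribution is to show that, used in this order, they make the remaining machinery unnecessary.

Section~\ref{sec:background} fixes notation. Section~\ref{sec:maxmargin} states the theorem and relates it to the original formulation, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{sec:constraint} contains an example concerning the constraint on the hyperplanes. The proof, which does not depend on this example, is in Appendix~\ref{sec:proofs}.

\section{Background}\label{sec:background}

This section recalls the graphs used by \citet{HPE2019}. Let $\X=\{x_1,\ldots,x_N\}\subset\R^d$, with $N\geq2$, and let $\bD\subset\R^d$ be non-empty, compact and convex. For a unit vector $v$ write
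\[
\Delta(v)=\{v^\top y: y\in\bD\}=[\alpha(v),\beta(v)].
\]
The end points of this interval are continuous in $v$.

To limit the influence of outliers, projected points outside $\Delta(v)$ are drawn towards it. For $\delta\in(0,1/2]$ and $z\geq0$ put $h_\delta(z)=\delta(z+c_\delta)^{1-\delta}-\delta c_\delta^{1-\delta}$, where $c_\delta=(\delta(1-\delta))^{1/\delta}$. As in \citet[Appendix~D.1]{HPE2019}, we assume throughout that $\delta=\delta(\sigma)$ tends to zero with the {\em scaling parameter} $\sigma>0$. The transformed projections are
\[
t_i(v,\sigma)=\begin{cases}
\alpha(v)-h_\delta\big(\alpha(v)-v^\top x_i\big), & v^\top x_i<\alpha(v),\\
v^\top x_i, & v^\top x_i\in\Delta(v),\\
\beta(v)+h_\delta\big(v^\top x_i-\beta(v)\big), & v^\top x_i>\beta(v).
\end{cases}
\]
We also let $t_i(v,0)$ be the point of $\Delta(v)$ nearest to $v^\top x_i$, which is continuous in $v$. Subadditivity of $z\mapsto z^{1-\delta}$ gives $0\leq h_\delta(z)\leq\delta z^{1-\delta}\leq\delta(1+z)$, and so
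\begin{equation}\label{eq:cont}
t_i(v_n,\sigma_n)\to t_i(v,0)\quad\mbox{whenever } v_n\to v \mbox{ and } \sigma_n\to0^+.
\end{equation}

Let $k:[0,\infty)\to(0,\infty)$ be non-increasing. Multiplying $k$ by a constant does not affect the optimal projections, so we take $k(0)=1$. The affinities and degrees are
\[
A_{ij}=k\big(|t_i(v,\sigma)-t_j(v,\sigma)|/\sigma\big),\qquad d_i=\sum_{j=1}^N A_{ij}.
\]
With $D=\mathrm{diag}(d_1,\ldots,d_N)$, the {\em standard} and {\em normalised} Laplacians are $L(v,\sigma)=D-A$ and $\Ln(v,\sigma)=D^{-1/2}(D-A)D^{-1/2}$.

Write $\lambda(v,\sigma)$ for the second smallest eigenvalue, $\lambda_2$, of either matrix. Define vertex weights by $m_i=1$ in the standard case and $m_i=d_i$ in the normalised case. Since $A_{ii}=1$ and $0<A_{ij}\leq1$, in both cases $1\leq m_i\leq N$. The Rayleigh--Ritz principle, applied to the vector with entries $\sqrt{m_i}f_i$, gives the familiar formula~\citep{Luxburg2007}
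\begin{equation}\label{eq:var}
\lambda(v,\sigma)=\min_{f\in\R^N}\ \sum_{i<j}A_{ij}(f_i-f_j)^2
\quad\mbox{s.t.}\quad \sum_i m_if_i=0,\quad \sum_i m_if_i^2=1.
\end{equation}

\section{Connection to Maximum Margin Hyperplanes}\label{sec:maxmargin}

For a unit vector $v$ and $b\in\R$, the hyperplane $H(v,b)=\{x: v^\top x=b\}$ has
\[
\margin(v,b)=\min_i|v^\top x_i-b|.
\]
Following \citet[Appendix~D.1]{HPE2019}, we suppose that $\bD\subset\conv(\X)$ and that every interval $\Delta(v)$ contains projected data. They ask for two such points, but one is enough here. If $q_-(v)$ and $q_+(v)$ are the least and greatest of the $v^\top x_i$ lying in $\Delta(v)$, the offset $b$ is confined to
\[
\Delta(v)'=\left[\frac{\alpha(v)+q_-(v)}{2},\ \frac{q_+(v)+\beta(v)}{2}\right].
\]
We call $H(v,b)$ {\em admissible} if $b\in\Delta(v)'$.

The proof of the theorem below, in Appendix~\ref{sec:proofs}, has two steps. The first shows that any limit of optimal projections maximises the largest gap between consecutive values of $t_i(v,0)$. The second observes that this gap is twice the largest admissible margin in the direction $v$.

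\begin{thm}\label{thm:convergence}
Let $\X$, $\bD$ and $\delta$ be as above. Let $k$ be positive and non-increasing, with
\begin{equation}\label{eq:tail}
\lim_{x\to\infty}k((1+\epsilon)x)/k(x)=0\quad\mbox{for all }\epsilon>0.
\end{equation}
For $\sigma>0$ let $v_\sigma$ and $v^N_\sigma$ be unit vectors minimising $\lambda_2(L(v,\sigma))$ and $\lambda_2(\Ln(v,\sigma))$ respectively. Then every limit point of $v_\sigma$ or $v^N_\sigma$ as $\sigma\to0^+$ is normal to an admissible hyperplane of maximal margin. In particular, if this hyperplane is unique and equal to $H(v^\star,b^\star)$, then, up to sign,
\[
\lim_{\sigma\to0^+}v_\sigma=\lim_{\sigma\to0^+}v^N_\sigma=v^\star.
\]
\end{thm}

The result for the Euclidean metric is the case $\bD=\conv(\X)$. No projected point is then moved, and the admissible hyperplanes are all those which meet the convex hull of the data.

Two points of formulation deserve comment. First, \citet{HPE2019} minimise over polar coordinates, which represent every direction up to sign. This is the same problem, because $v$ and $-v$ give the same graph. As $H(v,b)=H(-v,-b)$, convergence is understood up to sign, as in \citet{Pavlidis2016}. The polar representatives have a non-negative last entry, so for them no change of sign is needed when the last entry of $v^\star$ is non-zero.

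Second, the original statement refers to the hyperplanes which intersect the set
\begin{equation}\label{eq:set}
\bD'=\{x\in\R^d: v^\top x\in\Delta(v)'\mbox{ for all unit vectors } v\}.
\end{equation}
The original proof identifies these with the admissible hyperplanes, by asserting that $v^\top\bD'=\Delta(v)'$, and its lemmas use only the intervals $\Delta(v)'$. Theorem~\ref{thm:convergence} is thus the result which that proof establishes. Every hyperplane which intersects $\bD'$ is admissible. Hence the theorem also holds as worded with $\bD'$ whenever the admissible hyperplanes of maximal margin intersect $\bD'$, and in particular whenever the asserted identity holds. The identity can fail, however, and Appendix~\ref{sec:constraint} shows that the statement worded with $\bD'$ can then be false.

\section{Conclusions}\label{sec:conclusion}

We gave a short proof that the univariate projections of minimum spectral connectivity converge to the normal of the maximum margin admissible hyperplane. Its spectral part uses only the convergence of the transformed data~(\ref{eq:cont}), the variational formula~(\ref{eq:var}) and the tail condition~(\ref{eq:tail}). This explains why the choice of Laplacian has no effect on the limit: any vertex weights bounded away from zero and infinity lead to the same conclusion. The proof also locates the limit points when the maximum margin hyperplane is not unique.

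\appendix

\section{Constraining the Hyperplanes}\label{sec:constraint}

Here we show that ``admissible'' cannot in general be replaced by ``intersecting $\bD'$'' in Theorem~\ref{thm:convergence}. Take the Gaussian kernel, so that minimisers exist by continuity, and let
\[
\X=\{(-1,-1),\,(-1,0),\,(0,0),\,(1,1),\,(9,0)\},\qquad
\bD=\conv\{(-1,-1),\,(-1,0),\,(8,0)\}.
\]
The triangle $\bD$ lies in $\conv(\X)$ and contains three non-collinear data, so every $\Delta(v)$ contains two distinct projected points.

The point $z=(4,0)$ belongs to $\bD'$, since it lies midway between the datum $(0,0)\in\bD$ and the point $(8,0)\in\bD$. On the other hand $\bD'\subset\bD$, and taking $v=(1,-1)/\sqrt2$ in~(\ref{eq:set}) shows that every $(y_1,y_2)\in\bD'$ has $y_1-y_2\leq4$. So $\bD'$ lies in the quadrilateral with vertices $(-1,0)$, $(-1,-1)$, $(7/2,-1/2)$ and $z$. Their squared distances from the datum $(1,1)$ are $5$, $8$, $17/2$ and $10$. A line which intersects $\bD'$ therefore has margin at most $\sqrt{10}$, and equality is possible only for the line through $z$ with normal $v_0=(3,-1)/\sqrt{10}$. In units of $1/\sqrt{10}$, the data project along $v_0$ to $-2,-3,0,2,27$, and $z$ projects to $12$. This line does have margin $\sqrt{10}$, and so is the unique maximum margin line intersecting $\bD'$.

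In the same units $\Delta(v_0)=[-3,24]$ and $\Delta(v_0)'=[-3,13]$, so admissible lines with normal $v_0$ have margin at most $11/\sqrt{10}$. But the line $y_1=9/2$ is admissible and has margin $7/2>11/\sqrt{10}$. By Theorem~\ref{thm:convergence}, neither $v_0$ nor $-v_0$ is a limit point of the optimal projections.

\section{Proofs}\label{sec:proofs}

Let $G(v)$ be the largest difference between consecutive terms when $t_1(v,0),\ldots,t_N(v,0)$ are sorted. Lemma~\ref{lem:gap} shows that limits of optimal projections maximise $G$. It applies to either Laplacian and to any non-empty compact convex $\bD$. Lemma~\ref{lem:margin} expresses $G$ in terms of margins.

\begin{lem}\label{lem:gap}
Let $k$ satisfy~(\ref{eq:tail}). Suppose that $\sigma_n\to0^+$, that $v_n$ minimises $\lambda(\cdot,\sigma_n)$, and that $v_n\to v$. Then $G(v)\geq G(w)$ for every unit vector $w$.
\end{lem}

\noindent{\bf Proof:}
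Suppose not, and choose $w$, $r$ and $s$ with $G(v)<r<s<G(w)$.

{\em The edge.} Let $f^n$ attain the minimum in~(\ref{eq:var}) at $(v_n,\sigma_n)$. The weights lie in $[1,N]$, so $\|f^n\|\leq1$, and we may pass to a subsequence along which the weights converge and $f^n\to f$. Both constraints in~(\ref{eq:var}) hold in the limit, so $f$ is not constant. Hence $f_i\neq f_j$ for some $i,j$ which are consecutive when $t_1(v,0),\ldots,t_N(v,0)$ are sorted. Since $|t_i(v,0)-t_j(v,0)|\leq G(v)<r$, Eq.~(\ref{eq:cont}) shows that for large $n$ the graph at $(v_n,\sigma_n)$ has $A_{ij}\geq k(r/\sigma_n)$.

{\em The cut.} Let $S$ be the set of indices to the left of a largest gap among $t_1(w,0),\ldots,t_N(w,0)$. Since $G(w)>s$, Eq.~(\ref{eq:cont}) shows that for large $n$ every edge leaving $S$ in the graph at $(w,\sigma_n)$ has weight at most $k(s/\sigma_n)$. There are at most $N^2/4$ such edges. Subtract from the indicator vector of $S$ its weighted mean $c$. The resulting vector meets the first constraint in~(\ref{eq:var}), and its weighted sum of squares is at least $(1-c)^2+c^2\geq1/2$. Rescaling it gives $\lambda(w,\sigma_n)\leq N^2k(s/\sigma_n)$.

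Keeping only the term of~(\ref{eq:var}) which belongs to the chosen edge, we have for large $n$,
\[
k(r/\sigma_n)\,(f^n_i-f^n_j)^2\ \leq\ \lambda(v_n,\sigma_n)\ \leq\ \lambda(w,\sigma_n)\ \leq\ N^2k(s/\sigma_n).
\]
As $0<r<s$, condition~(\ref{eq:tail}) gives $k(s/\sigma_n)/k(r/\sigma_n)\to0$. Therefore $f_i=f_j$, a contradiction.
\hfill$\square$

\begin{lem}\label{lem:margin}
Under the assumptions on $\bD$ in Section~\ref{sec:maxmargin}, $\max_{b\in\Delta(v)'}\margin(v,b)=G(v)/2$ for every unit vector $v$.
\end{lem}

\noindent{\bf Proof:}
Let $q_1\leq\cdots\leq q_\ell$ be the projected data in $\Delta(v)$, and put $q_0=\alpha(v)$ and $q_{\ell+1}=\beta(v)$. Since $\bD\subset\conv(\X)$, the values taken by the $t_i(v,0)$ are exactly $q_0,\ldots,q_{\ell+1}$. So $G(v)$ is the length of the longest of the intervals $[q_j,q_{j+1}]$, and $\Delta(v)'$ runs from the midpoint of the first of these to the midpoint of the last. No projected datum is interior to the longest interval, so its midpoint has margin at least $G(v)/2$. Conversely, any $b\in\Delta(v)'$ lies between the midpoints on either side of some $q_j$ with $1\leq j\leq\ell$, and is then within $G(v)/2$ of this projected datum.
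\hfill$\square$

\bigskip
\noindent{\em Proof of Theorem~\ref{thm:convergence}:}
By Lemma~\ref{lem:gap}, any limit point of $v_\sigma$ or $v^N_\sigma$ maximises $G$. By Lemma~\ref{lem:margin}, it is normal to an admissible hyperplane of maximal margin. If that hyperplane is unique then the only possible limit points are $\pm v^\star$, and convergence up to sign follows from the compactness of the unit sphere.
\hfill$\square$

\end{document}
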